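# Minimax-Optimal Priors for Thompson Sampling in Stochastic Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case regret of Thompson sampling with the exact posterior in finite stochastic partial monitoring. Thompson sampling is known to fail on some locally observable games, and its existing guarantee requires Gaussian feedback and a stronger observability condition. We show that the failure can always be removed by the choice of the prior. For every locally observable game and every horizon $T$, some prior gives regret $O(\sqrt T)$ against all strategies of the opponent, which is the minimax rate. There is also a single prior that gives worst-case regret $O(\sqrt{T\log\log T})$ at all horizons and regret $O(\log T)$ on every instance. The iterated logarithm is necessary in general. These priors are obtained nonconstructively, but an explicit prior that favors ties between actions attains $O(\sqrt{T\log T})$. In contrast, every prior with a density bounded above and below has regret $\Omega(T/\log^2T)$ on a fixed instance of a locally observable game.

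## 1 Introduction

Partial monitoring (PM) models sequential decisions whose losses are not observed (Rustichini, 1999; Piccolboni and Schindelhauer, 2001). In each round, a learner picks an action and an opponent picks an outcome. The pair determines a loss and a feedback symbol, and only the symbol is shown to the learner. Bernoulli bandits, dynamic pricing and label efficient prediction are special cases. This paper concerns the finite *stochastic* setting, where the outcomes are drawn independently from an unknown distribution called the *opponent's strategy*.

Bartók et al. (2011) showed that the minimax regret of a finite game is $0$, $\tilde\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$. The first two classes consist exactly of the *locally observable* games, for which Lattimore and Szepesvári (2019) removed the logarithmic factor. Algorithms for these games have been built from confidence bounds (Bartók et al., 2012; Heuillet et al., 2024) or from an optimization problem solved in every round (Kirschner et al., 2020; Lattimore and Szepesvári, 2020; Tsuchiya et al., 2023). Komiyama et al. (2015) obtained the optimal problem-dependent constant.

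Thompson sampling (TS; Thompson, 1933) simply draws a strategy from the posterior and responds optimally to it. Vanchinathan et al. (2014) applied it to PM with a Gaussian approximation. Tsuchiya et al. (2020) introduced TSPM, which samples from the exact posterior and performed best in their experiments. They proved an $O(\log T)$ bound for a Gaussian variant of the problem under *strong* local observability. They left open both the regret of exact sampling in the discrete game and the minimax regret of anytime TS.

On the negative side, Lattimore and Szepesvári (2019, Appendix G) gave a locally observable game and a prior for which even the Bayesian regret of TS is linear. They therefore replaced TS with Mario sampling, which moves probability between actions after every posterior update. It has remained unclear whether TS is inherently too greedy for locally observable games.

We show that it is not. On every locally observable game, including degenerate ones, exact TS with a suitable prior has regret $O(\sqrt T)$ uniformly over the closed simplex. No forced exploration or variance inflation is used. If the prior may not depend on the horizon, the sharp rate over this class of games is $\sqrt{T\log\log T}$, and it is compatible with $O(\log T)$ regret on every instance. We also give an explicit prior with explicit constants, and we show that the prior of TSPM has none of these guarantees.

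## 2 Preliminaries

A game has $N$ actions, $M\ge2$ outcomes and $A$ symbols. Action $i$ has a loss vector $L_i\in[0,1]^M$ and a signal matrix $S_i\in\{0,1\}^{A\times M}$, whose $j$-th column indicates the symbol shown under outcome $j$. The outcomes are i.i.d. with law $p^*$ in the probability simplex $\mathcal P_M$, so the symbols of action $i$ have law $S_ip^*$.

The gap of action $i$ is $\Delta_i(p)=\max_j(L_i-L_j)^\top p$. It is $1$-Lipschitz for $\|\cdot\|_1$. The set of optimal actions is $J(p)=\{i:\Delta_i(p)=0\}$. For a set $B$ of actions, let $V_B=\sum_{k\in B}\operatorname{Im}S_k^\top$.

**Definition 1** (Cells and neighbors; Bartók et al., 2011). The *cell* of action $i$ is $\mathcal C_i=\{p\in\mathcal P_M:i\in J(p)\}$. The action is *Pareto-optimal* if $\dim\mathcal C_i=M-1$. Two Pareto-optimal actions $i,j$ are *neighbors* if $\dim(\mathcal C_i\cap\mathcal C_j)=M-2$. In that case, let $N^+_{i,j}=\{k:\mathcal C_i\cap\mathcal C_j\subseteq\mathcal C_k\}$.

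**Definition 2** (Local observability). A game is *locally observable* if $L_i-L_j\in V_{N^+_{i,j}}$ for all neighbors $i,j$. It is *strongly locally observable* if $L_i-L_j\in V_{\{i,j\}}$ for all $i,j$.

We discard every action whose cell contains no strictly positive vector. This only restricts how ties are broken. It preserves local observability, because the common facet of two neighbors is not contained in the boundary of $\mathcal P_M$.

**Definition 3** (Thompson sampling). TS is specified by a prior $\pi$ on $\mathcal P_M$ and a *tie-breaking rule*, which assigns to each $p$ a distribution on $J(p)$. Both are fixed before the game. In round $t$, TS draws $\tilde p_t$ from the exact posterior $\mu_t$ and draws its action $i(t)$ from the distribution assigned to $\tilde p_t$.

Ties are broken uniformly unless stated otherwise. The expected pseudo-regret is
$$\mathrm{Reg}_T(\pi,p^*)=\mathbb E\sum_{t=1}^T\Delta_{i(t)}(p^*).$$

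**Notation.** Let $\mathcal F_t$ be the history of actions and symbols before round $t$, and let $P_t(k)=\mathbb P(i(t)=k\mid\mathcal F_t)$. Let $N_k(t)$ be the number of earlier plays of action $k$, and let $q_k^{(t)}$ be the empirical distribution of their symbols.

We list the linear forms $p\mapsto(S_kp)_y$ and $p\mapsto p_j$ as $a_1,\dots,a_R$, where $R=NA+M$. For $a_r(p)=(S_kp)_y$, let $m_r$ count the occurrences of symbol $y$ under action $k$ before round $t$, and let $q_r=m_r/N_k(t)$. For the coordinate forms, let $m_r=0$. Then
$$\mu_t(\mathrm dp)\propto\ell_t(p)\,\pi(\mathrm dp),\qquad \ell_t(p)=\prod_r a_r(p)^{m_r}.$$
Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the game and may change from line to line.

**Choice of the Prior in Earlier Work.** The frequentist regret of TS is sensitive to the prior (Honda and Takemura, 2014; Liu and Li, 2016). Terenin and Negrea (2025) design priors for adversarial learning with full information. Under partial feedback, worst-case bounds are often obtained by changing the algorithm. Zhang (2022) adds an optimistic bonus, Xu and Zeevi (2023) choose a new belief in every round, and Gopalan (2027) freezes the sampling mean in stages. The minimax theorem turns Bayesian bounds into worst-case bounds (Bubeck et al., 2015; Lattimore and Szepesvári, 2019), but the policy it produces need not be TS.

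## 3 Design of Priors for Partial Monitoring

To compare two distant actions in a locally observable game, the learner may have to play the actions whose cells lie between them. TS fails when the posterior charges the two distant cells but not those in between. This section gives two ways to prevent that.

### 3.1 Saturated Priors

We want each point charged by the prior to have companions in the intermediate cells that explain the data at least as well. The companions must be chosen before the data are seen.

Fix $x\in\mathcal P_M$, an action $k$ and an integer $s\ge1$. Consider the polytopes cut out of $\mathcal C_k$ by imposing, for each $r$, one of the constraints
$$a_r(p)\ge a_r(x)\qquad\text{or}\qquad\theta\,a_r(x)\le a_r(p)\le a_r(x),\quad\theta\in\{0,2^{-1},2^{-2},\dots,2^{-2s}\}.\tag{1}$$
These $(2s+2)^R$ polytopes cover $\mathcal C_k$, and each has at most $C$ vertices. Let $\mathcal Z(x,k,s)$ consist of all averages of $2M$ vertices of one such polytope, with repetitions allowed. Then $1\le|\mathcal Z(x,k,s)|\le Cs^R$.

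This list works on the polytope
$$K_{t,s}=\{p\in\mathcal P_M:\ 2^{-s}q_r\le a_r(p)\le2^sq_r\ \text{ whenever }m_r\ge1\}.$$

**Proposition 1.** Let $x\in K_{t,s}$, and let $\hat p$ maximize $\ell_t$ over $K_{t,s}$. If the segment $[x,\hat p]$ meets $\mathcal C_k$, then $\ell_t(z')\ge\ell_t(x)$ for some $z'\in\mathcal Z(x,k,s)$.

We next define a Markov kernel $Q$ on $\mathcal P_M$. From $x$, it draws an action $k$ uniformly and makes one of two moves, each with probability $1/2$.

1. Draw $s\ge1$ with probability $1/(s(s+1))$ and move to a uniform element of $\mathcal Z(x,k,s)$.
2. Draw $w$ from a fixed distribution that charges every point of $\mathbb Q^M$. Move to the first point of $[x,x+w]$ in $\mathcal C_k$, and stay at $x$ if there is none.

Let $\pi_0$ be the law of a uniform point of $\mathcal P_M\cap n^{-1}\mathbb Z^M$, where $n\ge1$ is drawn with probability $1/(n(n+1))$.

**Definition 4** (Saturated prior). A countably supported prior $\pi$ is *saturated* if $\pi\ge\frac12\pi Q$ and $\pi\ge\frac14\pi_0$.

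For any finitely supported distribution $\nu$, the prior
$$\pi_\nu=\sum_{n\ge0}2^{-n-2}(\nu+\pi_0)Q^n\tag{2}$$
satisfies $\pi_\nu=\frac14\nu+\frac14\pi_0+\frac12\pi_\nu Q$. It is therefore saturated and dominates $\nu/4$. This series is the iteration of Rubio de Francia (1984) from the theory of weights.

Under a saturated prior, the posterior itself gives weight to the intermediate actions, as Mario sampling does by explicit transfers.

**Proposition 2.** Let $\pi$ be saturated, and suppose that $\alpha=\min\{\mu_t(\mathcal C_i\cap K_{t,s}),\mu_t(\mathcal C_j\cap K_{t,s})\}$ is positive. Then there is a nonempty set $B$ of actions such that $L_i-L_j\in V_B$ and $P_t(k)\ge c\,s^{-R-2}\alpha$ for all $k\in B$.

Both propositions are proved in Appendix B.

### 3.2 Tie-Seeking Prior

Let $\mathcal J=\{J(p):p\in\mathcal P_M\}$. For $J\in\mathcal J$, let $\pi_J$ be the uniform distribution on the polytope $F_J=\bigcap_{j\in J}\mathcal C_j$, taken within its affine hull. For a horizon $T\ge2$, the *tie-seeking prior* is
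$$\pi^{\mathrm{tie}}_T\propto\sum_{J\in\mathcal J}b^{|J|}\pi_J,\qquad b=(2T)^{NA+M+N+4}.\tag{3}$$
Among the strategies that fit the data, it prefers those under which many actions are optimal. This preference plays the role of the reward bonus of Zhang (2022). It is meaningful in PM, where only differences of losses may be identifiable.

## 4 Theoretical Analysis

**Types of Regret Bounds.** All theorems concern the expected regret at a fixed $p^*$, which is not drawn from the prior. A *worst-case* bound is uniform over $\mathcal P_M$, whereas the constant in a *problem-dependent* bound may depend on $p^*$. We allow $p^*$ to lie on the boundary of the simplex and to have several optimal actions. We write $\lambda_T=\log\log(T+16)$.

### 4.1 Regret Upper Bounds

**Theorem 3** (Optimal priors). For every finite locally observable game, there is a constant $C$ such that the following hold.

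(a) For every $T$, there is a prior $\pi_T$ with
$$\sup_{p^*\in\mathcal P_M}\mathrm{Reg}_T(\pi_T,p^*)\le C\sqrt T.$$

(b) There are a single prior $\pi$, a tie-breaking rule and finite constants $C(p^*)$ such that, for all $T\ge2$ and $p^*\in\mathcal P_M$,
$$\mathrm{Reg}_T(\pi,p^*)\le\min\big\{C\sqrt{T\lambda_T},\ C(p^*)\log T\big\}.$$

*Remark.* Every algorithm has worst-case regret $\Omega(\sqrt T)$ unless one action is always optimal, and $\Omega(T^{2/3})$ if the game is not locally observable (Bartók et al., 2011). Hence (a) is the minimax rate, and TS can attain $O(\sqrt T)$ on exactly the games where any algorithm can.

The proof is in Appendix C. It selects $\nu$ in (2) by a fixed-point theorem. The tie-seeking prior loses a factor $\sqrt{\log T}$ but is explicit.

**Theorem 4** (Tie-seeking prior). For every finite locally observable game, every $T\ge2$ and every $p^*\in\mathcal P_M$,
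$$\mathrm{Reg}_T(\pi_T^{\mathrm{tie}},p^*)\le\min\Bigg\{\sum_{i:\Delta_i(p^*)>0}\frac{2N^2\kappa^2\log b}{\Delta_i(p^*)},\ \ 3\kappa\sqrt{N^3T\log b}\Bigg\}+N(N+2).$$
The constant $\kappa\le M^{2+M/2}$ depends only on the signal matrices. If every row of every signal matrix indicates an interval of outcomes, as in dynamic pricing, then $\kappa\le M^2$.

The proof is in Appendix D.

### 4.2 Regret Lower Bounds

The difference between the two parts of Theorem 3 cannot be removed.

**Theorem 5** (Price of a horizon-free prior). There is a locally observable game with three actions and two outcomes on which every prior and tie-breaking rule satisfy
$$\limsup_{T\to\infty}\ \sup_{p^*}\frac{\mathrm{Reg}_T(\pi,p^*)}{\sqrt{T\lambda_T}}>0.$$

Designing the prior is also necessary. Call a prior *regular* if its density on $\mathcal P_M$ lies between two positive constants. TSPM with exact sampling uses a regular prior, after playing each action a fixed number $n_0$ of times.

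**Theorem 6** (Regular priors). The following hold for every regular prior and every $n_0\ge0$, with constants that may depend on both.

(a) On a locally observable game with three Pareto-optimal actions and three outcomes, TS has regret $\Omega(T/\log^2T)$ at a fixed $p^*$ with a unique optimal action.

(b) For every $M\ge5$, on a strongly locally observable game with two actions and $M$ outcomes, TS has worst-case regret $\Omega(T^{1-1/(M-2)})$.

Both theorems are proved in Appendix E. Tsuchiya et al. (2020) conjectured that TSPM has logarithmic regret in the discrete game. This holds under strong local observability (see the remark in Appendix C.2), but by (a) it fails under local observability.

### 4.3 Technical Difficulties of the Analysis

The first difficulty is that TS has no sublinear Bayesian bound valid for all priors. We must repair an arbitrary prior while keeping a constant fraction of its mass. The likelihood can be sharp in some directions and flat in others, and choosing companions for every combination of scales would cost a power of $\log T$. The list in Proposition 1 does not depend on the sample sizes. It depends only on $s$, and $p^*$ stays in $K_{t,s}$ forever except with probability $O(2^{-s})$.

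The second difficulty is that the worst horizon depends on $p^*$. Theorem 3(b) therefore needs a Bayesian bound with the supremum over $T$ inside the average over the prior. We start from the confidence-set argument of Russo and Van Roy (2014) and Bubeck and Liu (2013), and make it pathwise. As in the exit-time analysis of Tsuchiya et al. (2020), the critical quantity is the reciprocal of a posterior probability. Its supremum over time need not be integrable, but our bound uses only its moments of order less than one.

## 5 Conclusion and Discussion

Exact posterior sampling attains the minimax rate on every finite locally observable game once the prior is suitably chosen. One prior can serve all horizons and give logarithmic regret on every instance, at a worst-case price of $\sqrt{\log\log T}$ that is unavoidable in general.

Several questions remain. The priors of Theorem 3 are not explicit, and our constants for them are at least exponential in the size of the game. The tie-seeking prior is explicit but may have exponentially many components, and we give no efficient sampler for it. The game in Theorem 5 has an action that is optimal only at a tie, and we do not know whether the iterated logarithm is needed without such actions.

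## A Preliminaries for Regret Analysis

The game is locally observable throughout Appendices A–D.

### A.1 Property of Local Observability

For a segment $\sigma\subset\mathcal P_M$, possibly a single point, let $B(\sigma)=\bigcup_{p\in\sigma}J(p)$. The next lemma is a version of the standard argument along paths of neighbors (Bartók et al., 2012; Lattimore and Szepesvári, 2019).

**Lemma 7.** $L_i-L_j\in V_{B(\sigma)}$ for all $i,j\in B(\sigma)$.

*Proof.* Let $U$ be a convex relatively open neighborhood of $\sigma$ in $\mathcal P_M$ that meets only the cells of actions in $B(\sigma)$.

Suppose first that $i$ and $j$ are Pareto-optimal. The segment between generic interior points of $U\cap\mathcal C_i$ and $U\cap\mathcal C_j$ avoids every intersection of two cells that has dimension at most $M-3$. The Pareto-optimal cells cover this segment. Hence there is a chain of Pareto-optimal actions from $i$ to $j$ in which consecutive cells share a point of $U$ and intersect in dimension at least $M-2$. Consecutive actions $k,k'$ either have equal loss vectors or are neighbors with $N^+_{k,k'}\subseteq B(\sigma)$. Summing along the chain proves the claim.

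For a general action $i$, let $f(p)$ be the minimum of $L_k^\top p$ over the Pareto-optimal actions. Then $L_i^\top p\ge f(p)$ on $\mathbb R_+^M$, with equality at a strictly positive vector. So $L_i$ is a supergradient of $f$ there, and hence a convex combination of Pareto-optimal loss vectors. Each action with positive weight is optimal on all of $\mathcal C_i$, so it belongs to $B(\sigma)$. This reduces the claim to the first case. ∎

Since there are finitely many sets of actions, there is a constant $v\ge1$ with the following property. If $i\in J(x)$, $j\in J(p)$ and $L_i-L_j\in V_B$, then
$$\Delta_i(p)\le(L_i-L_j)^\top(p-x)\le v\max_{k\in B}\|S_k(p-x)\|_\infty.\tag{4}$$

### A.2 Conformal Decomposition

The following is the conformal decomposition of Rockafellar (1969).

**Lemma 8.** There is a finite set $\mathcal G$ of integer vectors with coordinate sum zero that has the following property. Every $u$ with coordinate sum zero is a sum of at most $M$ terms $\alpha_hg_h$, with $\alpha_h\ge0$ and $g_h\in\mathcal G$. For each $r$, the integers $a_r(g_h)$ are all nonnegative or all nonpositive.

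*Proof.* Choose signs $\varsigma_r$ with $\varsigma_ra_r(u)\ge0$. The cone $\{u':\mathbf 1^\top u'=0,\ \varsigma_ra_r(u')\ge0\ \forall r\}$ is pointed, because the forms include the coordinates. By Carathéodory's theorem, $u$ is a nonnegative combination of at most $M$ of its extreme rays. By Cramer's rule, each ray has a generator whose entries are, up to sign, minors of the $0/1$ matrix with rows $a_1,\dots,a_R,\mathbf 1^\top$. Collect these generators over all choices of signs. ∎

Define $\kappa=M\max_{g\in\mathcal G}\|g\|_1$. Hadamard's inequality gives $\kappa\le M^{2+M/2}$. If the rows indicate intervals, the matrix is totally unimodular and $\kappa\le M^2$.

We say that a vector $z$ with coordinate sum one is *between* $x,p\in\mathcal P_M$ if each $a_r(z)$ lies in the closed interval with endpoints $a_r(x)$ and $a_r(p)$. Such a vector belongs to $\mathcal P_M$. Decompose $p-x=\sum_h\alpha_hg_h$ by Lemma 8, and let $0\le\beta_h\le\alpha_h$. Then $z=x+\sum_h\beta_hg_h$ is between $x$ and $p$, and
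$$|a_r(p-z)|=\sum_h(\alpha_h-\beta_h)\,|a_r(g_h)|.\tag{5}$$

### A.3 Likelihood Ratios

Given $p^*$, we draw in advance an independent i.i.d. *feedback sequence* for each action, and reveal its entries as the action is played. Let $q_{k,n}$ be the empirical distribution of the first $n$ entries for action $k$. Define
$$D_t(p)=\sum_kN_k(t)\,\mathrm{KL}(q_k^{(t)}\|S_kp),$$
so that $\ell_t\propto e^{-D_t}$. Pinsker's inequality gives
$$N_k(t)\,\|S_k(x-p^*)\|_\infty^2\le D_t(x)+D_t(p^*).\tag{6}$$

**Lemma 9.** Fix $p^*\in\mathcal P_M$.

(a) With probability at least $1-1/T$, we have $D_t(p^*)\le(NA+1)\log T$ for all $t\le T$.

(b) If $z$ is between $x$ and $p^*$, then $D_t(z)\le D_t(x)+D_t(p^*)$.

(c) For each $\eta>0$, there is an integrable function $W\ge1$ of the feedback sequences with the following property. Suppose that $z$ is between $x$ and $p^*$, and that $|a_r(z-p^*)|\ge\eta$ whenever $a_r(z)\ne a_r(x)$. Then $\ell_t(z)\ge\ell_t(x)/W$ for all $t$.

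*Proof.* (a) By the method of types, $q_{k,n}$ takes at most $(n+1)^{A-1}$ values, and a value $q$ has probability at most $e^{-n\mathrm{KL}(q\|S_kp^*)}$. Thus $\mathbb E\max_{0\le n<T}e^{n\mathrm{KL}(q_{k,n}\|S_kp^*)}\le T^A$. Independence across actions and Markov's inequality give (a).

(b) Write $\mathrm{KL}(q\|a)=\sum_yd(q_y,a_y)$, where $d(q,a)=q\log(q/a)-q+a\ge0$. The function $d(q,\cdot)$ decreases up to $q$ and increases afterwards. Its value inside an interval is therefore at most the sum of its values at the endpoints.

(c) Fix $k$ and let $a^*=S_kp^*$. For a distribution $q$, let $\bar q_y$ be the point of $[a_y^*-\eta,a_y^*+\eta]$ nearest to $q_y$. Put $\phi_k(q)=\sum_yd(q_y,\bar q_y)$. For the form $a_r(p)=(S_kp)_y$, we claim that
$$d(q_y,a_r(z))\le d(q_y,a_r(x))+d(q_y,\bar q_y).$$
This is trivial if $a_r(z)=a_r(x)$. Suppose that $a_r(x)>a_r(z)\ge a_y^*+\eta$. The first term on the right bounds the left side if $q_y\le a_r(z)$, and the second does otherwise. The case $a_r(x)<a_r(z)$ is symmetric. Hence $W=\prod_k\sup_ne^{n\phi_k(q_{k,n})}$ satisfies the required inequality.

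It remains to show integrability. If $\phi_k(q)>0$, then $|q_y-a_y^*|>\eta$ for some $y$. Since $|\partial_ad(q,a)|\ge|a-q|$ for $a\in(0,1]$, it follows that $\phi_k(q)\le\mathrm{KL}(q\|a^*)-\eta^2/2$. By the method of types, each of the independent factors of $W$ has mean at most $1+\sum_n(n+1)^{A-1}e^{-n\eta^2/2}<\infty$. ∎

## B Properties of Saturated Priors

### B.1 Proof of Proposition 1

Take $z\in[x,\hat p]\cap\mathcal C_k$. For each $r$, choose the first constraint in (1) if $a_r(z)\ge a_r(x)$. Otherwise, choose the second with the largest $\theta$ that $z$ satisfies. By Carathéodory's theorem, $z=\sum_{h=1}^M\beta_hu_h$ is a convex combination of vertices of the resulting polytope.

Since $\sum_h\lfloor3M\beta_h\rfloor\ge2M$, there are integers $0\le n_h\le3M\beta_h$ with sum $2M$. Put $z'=\sum_hn_hu_h/(2M)\in\mathcal Z(x,k,s)$. For each $r$, the numbers $a_r(u_h-x)$ have a common sign. Therefore
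$$a_r(z'-x)=\xi_r\,a_r(z-x)\quad\text{for some }\xi_r\in[0,3/2].\tag{7}$$

Write $K_{t,s}=\{p:\mathbf 1^\top p=1,\ a_r(p)\in I_r\ \forall r\}$ with closed intervals $I_r$, where $I_r=[0,\infty)$ if $m_r=0$. The likelihood is positive on this polytope. The optimality conditions at $\hat p$ give numbers $\gamma_0,\dots,\gamma_R$ with
$$\sum_{r:m_r\ge1}\frac{m_r}{a_r(\hat p)}\,a_r=\gamma_0\mathbf 1^\top+\sum_r\gamma_ra_r,\qquad\gamma_r\,(a_r(\hat p)-a)\ge0\ \text{ for all }a\in I_r.$$
By (7), $a_r(z'-x)$ is a nonnegative multiple of $a_r(\hat p-x)$. Hence $\gamma_ra_r(z'-x)\ge0$, and the linear form on the left is nonnegative at $z'-x$.

For $m_r\ge1$, let $\hat\rho_r,\rho_r,\rho_r'$ be the ratios of $a_r(\hat p),a_r(z),a_r(z')$ to $a_r(x)$. Subtracting the nonnegative quantity just found gives
$$\log\frac{\ell_t(z')}{\ell_t(x)}\ge\sum_{r:m_r\ge1}m_r\Big(\log\rho_r'-\frac{\rho_r'-1}{\hat\rho_r}\Big)\ge\sum_{r:m_r\ge1}m_r\Big(\log\rho_r'-\frac{\rho_r'-1}{\rho_r}\Big).$$
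The second inequality holds because $\rho_r$ lies between $1$ and $\hat\rho_r$, and $\rho_r'$ is on the same side of $1$. We show that every term is nonnegative, dropping the index $r$.

**Case (A): $\rho\ge1$.** By (7), $1\le(\rho'+1)/2\le\rho$. Hence
$$\log\rho'\ge\frac{2(\rho'-1)}{\rho'+1}\ge\frac{\rho'-1}{\rho}.$$

**Case (B): $\rho<1$.** We first show that $\rho'\ge\rho^2$. If $\rho\ge1/2$, then (7) gives $1-\rho'\le\frac32(1-\rho)\le1-\rho^2$. If $\rho<1/2$, note that $\rho\ge2^{-2s}$ because $x,z\in K_{t,s}$. The choice of $\theta$ then gives $\rho'\ge\theta\ge\rho/2\ge\rho^2$. Since $\rho'\le1$, we conclude that
$$\log\rho'\ge\frac{\rho'-1}{\sqrt{\rho'}}\ge\frac{\rho'-1}{\rho}.\qquad∎$$

### B.2 Proof of Proposition 2

Suppose that for every $x$ in a set $E$ there is a point $z\in\mathcal C_k$ with $Q(x,z)\ge\beta$ and $\ell_t(z)\ge\ell_t(x)/W$. Saturation gives
$$\sum_{z\in\mathcal C_k}\pi(z)\ell_t(z)\ge\frac12\sum_{x\in E}\pi(x)\sum_{z\in\mathcal C_k}Q(x,z)\ell_t(z)\ge\frac{\beta}{2W}\sum_{x\in E}\pi(x)\ell_t(x).$$
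Since ties are broken uniformly, it follows that
$$P_t(k)\ge\frac{\beta}{2NW}\,\mu_t(E).\tag{8}$$

Now let $\hat p$ maximize $\ell_t$ over $K_{t,s}$. Partition the points $x\in\mathcal C_i\cap K_{t,s}$ according to the set $B([x,\hat p])$. One class $E$, with common value $B_i$, has $\mu_t(E)\ge2^{-N}\alpha$. By Proposition 1, (8) applies to every $k\in B_i$ with $W=1$ and $\beta=cs^{-R-2}$. Define $B_j$ in the same way.

Both sets contain $J(\hat p)$, and we have $i\in B_i$ and $j\in B_j$. By Lemma 7, $L_i-L_j\in V_B$ for $B=B_i\cup B_j$. ∎

### B.3 Approximation by the Grid

Let $p\in\mathcal P_M$ and $n=2MT$. Round the coordinates of $(n-M)p$ upwards, and increase one of them until their sum is $n$. This gives $g\in\mathcal P_M\cap n^{-1}\mathbb Z^M$ with $g\ge(1-\frac1{2T})p$ coordinatewise. Consequently,
$$\|g-p\|_1\le1/T,\qquad\ell_t(g)\ge\ell_t(p)/2\quad\text{for }t\le T.\tag{9}$$
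Since $\pi_0(g)\ge(n+1)^{-M-1}$, every saturated prior satisfies
$$\int\ell_t\,\mathrm d\pi\ge\tfrac18(2MT+1)^{-M-1}\max_p\ell_t(p)\quad\text{for }t\le T.\tag{10}$$

## C Regret Analysis for Saturated Priors

### C.1 Bayesian Regret

**Proposition 10.** There is a constant $C$ such that every saturated prior satisfies
$$\sum_p\pi(p)\,\mathrm{Reg}_T(\pi,p)\le C\sqrt T\ \ \text{for all }T,\qquad\sum_p\pi(p)\sup_T\frac{\mathrm{Reg}_T(\pi,p)}{\sqrt{T\lambda_T}}\le C.$$

*Proof.* Let $p^*\sim\pi$, so that $\mu_t$ is the conditional law of $p^*$ given $\mathcal F_t$. We treat both bounds together, using weights $\omega_n$ indexed by the powers of two $n=1,2,4,\dots$

- For the first bound, let $\lambda=1$ and $\omega_n=(n/T)\mathbb 1[n\le T]$.
- For the second, let $\lambda=\lambda_T$ and $\omega_n=(1+\log_2n)^{-2}$.

In both cases $\sum_n\omega_n\le2$. In the second case, the random variables of Step 1 do not depend on $T$.

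**Step 1: Three random variables.** Let $\delta_n=\max_k\sup_{n'\ge n}\|q_{k,n'}-S_kp^*\|_\infty$. Hoeffding's maximal inequality gives $\mathbb P(\delta_n>\epsilon)\le2NAe^{-2n\epsilon^2}$, so $\mathbb Ee^{n\delta_n^2}\le C$.

Let $Z$ be the least integer $s\ge1$ such that every nonzero entry of every $q_{k,n'}$ is within a factor $2^s$ of the corresponding entry of $S_kp^*$. We claim that $\mathbb P(Z>s)\le3NA\,2^{-s}$.

By the maximal inequality for reverse martingales, the running averages of nonnegative i.i.d. variables ever exceed $x$ times their mean with probability at most $1/x$. Applied to the indicators of a symbol, this bounds the probability of an upward violation by $2^{-s}$. For downward violations, suppose that the symbol occurs $m\ge1$ times in the first $n'$ entries. Then $n'/m$ is at most twice the average of the first $m+1$ geometric waiting times for that symbol. The same inequality gives the bound $2\cdot2^{-s}$, which proves the claim.

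Define
$$G=2^{Z/2}+\sum_n\omega_ne^{n\delta_n^2},\qquad Y=\max\Big\{G,\ \sup_t\mathbb E[G\mid\mathcal F_t]\Big\}.$$
Then $\mathbb EG\le C$, and Doob's inequality gives $\mathbb P(Y>y)\le C/y$.

Next, let $j^*=\min J(p^*)$ and $X=(j^*,Z)$. Put $f_t(\xi)=\mathbb P(X=\xi\mid\mathcal F_t)$ and
$$H=\sup_t1/f_t(X).$$
Stopping when $f_t(\xi)$ first falls below $1/h$ shows that $\mathbb P(X=\xi,\,H>h)\le1/h$. Since $Z$ has a geometric tail,
$$\mathbb P(H>h)\le\sum_\xi\min\{1/h,\mathbb P(X=\xi)\}\le h^{-0.9}\sum_\xi\mathbb P(X=\xi)^{0.1}\le Ch^{-0.9}.$$

Finally, let
$$\Gamma_{k,m}=\sum_tP_t(k)\,\mathbb 1[N_k(t)<m],\qquad\Lambda=\max\Big\{1,\ \sup_{k,\,m\ge1}\Gamma_{k,m}/m\Big\}.$$
We have $\mathbb E[2^{-\mathbb 1[i(t)=k]}\mid\mathcal F_t]\le e^{-P_t(k)/2}$, and action $k$ is played at most $m$ times in rounds with $N_k(t)<m$. The resulting exponential supermartingale gives $\mathbb Ee^{\Gamma_{k,m}/2}\le2^m$. A union bound then gives $\mathbb P(\Lambda>x)\le Ce^{-x/2}$ for $x\ge4$.

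By Hölder's inequality, $\mathbb E(H\Lambda)^{2/3}\le(\mathbb EH^{5/6})^{4/5}(\mathbb E\Lambda^{10/3})^{1/5}$. Therefore
$$\mathbb E\,(Y+H\Lambda)^{2/3}\le C.\tag{11}$$

**Step 2: A pathwise bound.** Fix $T$ and an action $i$. Put $\Delta=\Delta_i(p^*)$, $\epsilon=\Delta/(2v)$ and $u=T\Delta^2/\lambda$, and suppose that $u\ge1$. Let $s\ge1$ be the least integer with $2^{s/2}\ge u$. Let $n$ be the least power of two with $n\epsilon^2\ge4\lambda+2\log u$. We claim that
$$\sum_{t\le T}P_t(i)\le YT/u+Cs^{R+2}H\Lambda n.\tag{12}$$

This is trivial if $n>T$ or $Y\ge u$, so assume neither holds. For the first choice of weights, $\omega_n\ge1/(T\Delta^2)=1/u$. For the second, $\omega_n\ge e^{-4\lambda}$. In both cases $\omega_ne^{n\epsilon^2}\ge u$.

Since $G<u$, we have $Z<s$ and $\delta_n<\epsilon$. Markov's inequality also gives
$$\mathbb P(Z>s\mid\mathcal F_t)\le Y/u,\qquad\mathbb P(\delta_n\ge\epsilon\mid\mathcal F_t)\le Y/u.$$
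These conditional probabilities are computed for deterministic $s,n,\epsilon$, and the values above are substituted afterwards. This is legitimate because the underlying inequalities hold for all parameters at every history of positive probability.

The event $Z\le s$ implies $p^*\in K_{t,s}$. Hence
$$\mu_t(K_{t,s}^c)\le Y/u,\qquad\mu_t(\mathcal C_{j^*}\cap K_{t,s})\ge f_t(X)\ge1/H.$$
If $\mu_t(\mathcal C_i\cap K_{t,s})=0$, then $P_t(i)\le Y/u$. Otherwise, let $B$ be given by Proposition 2 for the pair $i,j^*$.

**Case (A): some $k\in B$ has $N_k(t)<n$.** The minimum of two probabilities is at least their product. Therefore
$$P_t(i)\le Y/u+\mu_t(\mathcal C_i\cap K_{t,s})\le Y/u+Cs^{R+2}HP_t(k).$$

**Case (B): all $k\in B$ have $N_k(t)\ge n$.** By (4), each $x\in\mathcal C_i$ has $\|S_k(p^*-x)\|_\infty\ge2\epsilon$ for some $k\in B$. Since $\delta_n<\epsilon$,
$$\mathcal C_i\subseteq\{x:\ \|q_k^{(t)}-S_kx\|_\infty\ge\epsilon\ \text{ for some }k\text{ with }N_k(t)\ge n\}.$$
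The set on the right has posterior mass at most $\mathbb P(\delta_n\ge\epsilon\mid\mathcal F_t)$. Hence $P_t(i)\le Y/u$.

Summing over $t$ and using the definition of $\Lambda$ proves (12).

**Step 3: Summation.** We have $s\le C(1+\log u)$, $n\le C\lambda(1+\log u)/\Delta^2$ and $\lambda/\Delta=\sqrt{T\lambda/u}$. Combining (12) with the trivial bound $\Delta T=\sqrt{T\lambda u}$ gives
$$\Delta\sum_{t\le T}P_t(i)\le\sqrt{T\lambda}\,\min\big\{u^{1/2},\ C(Y+H\Lambda)u^{-1/4}\big\}\le C\sqrt{T\lambda}\,(Y+H\Lambda)^{2/3}.$$
The final bound also holds when $u<1$. Sum over $i$ and take the conditional expectation given $p^*=p$ to obtain
$$\frac{\mathrm{Reg}_T(\pi,p)}{\sqrt{T\lambda}}\le C\,\mathbb E\big[(Y+H\Lambda)^{2/3}\,\big|\,p^*=p\big].$$
For the second choice of weights, the right side does not depend on $T$. Both claims now follow from (11). ∎

### C.2 Problem-Dependent Regret

**Proposition 11.** For every $p^*\in\mathcal P_M$, there is a constant $C(p^*)$ such that $\mathrm{Reg}_T(\pi,p^*)\le C(p^*)\log T$ for all saturated priors $\pi$ and all $T\ge2$.

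*Proof.* In this proof, constants may depend on $p^*$. Fix $i$ with $\Delta=\Delta_i(p^*)>0$ and a rational $\eta\in(0,\Delta/(4\kappa)]$. Let $W$ be given by Lemma 9(c).

For $x\in\mathcal C_i$, decompose $p^*-x=\sum_h\alpha_hg_h$ by Lemma 8, and put
$$\beta_h=\eta\max\{\lfloor\alpha_h/\eta\rfloor-1,0\},\qquad w=\sum_h\beta_hg_h.$$
Then $0\le\alpha_h-\beta_h\le2\eta$, and $\alpha_h-\beta_h\ge\eta$ whenever $\beta_h>0$. By (5), every $z\in[x,x+w]$ satisfies the assumptions of Lemma 9(c).

Moreover, $\|p^*-x-w\|_1\le2\eta\kappa\le\Delta/2$, so $\Delta_i(x+w)\ge\Delta/2$. By Lemma 7 and (4), the segment $[x,x+w]$ meets the cell of an action $k=k(x)$ with
$$\|S_k(p^*-x)\|_\infty\ge\|S_kw\|_\infty\ge\Delta/(2v).\tag{13}$$

The vector $w$ lies in the finite set $\eta\mathbb Z^M\cap[-1,1]^M$. The second move of $Q$ therefore takes $x$ to the first point of $[x,x+w]\cap\mathcal C_k$ with probability at least $c$. For $E_k=\{x\in\mathcal C_i:k(x)=k\}$, inequality (8) gives $\mu_t(E_k)\le CWP_t(k)$.

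Work on the event of Lemma 9(a), and let $t\le T$. By (10), all $x$ outside a set of posterior mass at most $1/T$ satisfy $D_t(x)\le C\log T$. By (6) and (13), such an $x$ can belong to $E_k$ only if $N_k(t)<m$, where $m=\lceil C\log T\rceil$ with $C$ large enough. Thus
$$P_t(i)\le1/T+CW\sum_kP_t(k)\,\mathbb 1[N_k(t)<m].$$

Given all feedback sequences, $W$ is constant and $P_t(k)$ is still the conditional probability of playing $k$. So the conditional mean of $\sum_tP_t(k)\mathbb 1[N_k(t)<m]$ is at most $m$. It follows that $\mathbb EN_i(T+1)\le2+CNm\,\mathbb EW$. ∎

*Remark.* The same proof gives $O(\log T)$ regret for regular priors on strongly locally observable games. There, (4) applies with $B=\{i,j\}$ for $j\in J(x+w)$, so $x$ or $x+w$ lies in $\mathcal C_k$. Translation by each of the finitely many vectors $w$ changes prior mass by a bounded factor, which replaces (8). The contraction argument in Step 1 of Appendix D, applied to $\mathcal P_M$, replaces (10). Initial forced plays add a constant.

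### C.3 Proof of Theorem 3

We use a finite-dimensional case of the minimax inequality of Fan (1972), proved with the map of Nash (1951).

**Lemma 12.** Let $\Theta$ be finite, and let $U_\theta$, $\theta\in\Theta$, be continuous functions of a distribution $\nu$ on $\Theta$. If $\sum_\theta\nu_\theta U_\theta(\nu)\le\beta$ for every $\nu$, then some $\nu$ satisfies $U_\theta(\nu)\le\beta$ for every $\theta$.

*Proof.* Put $e_\theta=\max\{U_\theta(\nu)-\beta,0\}$ and $e=\sum_\theta e_\theta$. By Brouwer's theorem, the map $\nu_\theta\mapsto(\nu_\theta+e_\theta)/(1+e)$ has a fixed point, at which $e_\theta=e\nu_\theta$. If $e>0$, then $U_\theta(\nu)>\beta$ on the support of $\nu$, contrary to the assumption. ∎

For every history with $\ell_t\not\equiv0$,
$$P_t(k)=\frac{\int\ell_t(p)\,\bar\pi(\mathrm dp,\{k\})}{\int\ell_t\,\mathrm d\pi},\tag{14}$$
where $\bar\pi$ is the joint law of $p\sim\pi$ and the action drawn for $p$. The regret is a polynomial in finitely many of these probabilities. The prior $\pi_\nu$ is affine in $\nu$, and (10) bounds the denominators away from zero. Hence $\mathrm{Reg}_T(\pi_\nu,p)$ is continuous in $\nu$ when $\nu$ ranges over distributions on a finite set.

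**Part (a).** Take $\Theta=\mathcal P_M\cap(2MT)^{-1}\mathbb Z^M$ and $U_\theta(\nu)=\mathrm{Reg}_T(\pi_\nu,\theta)$. Since $\nu\le4\pi_\nu$, Proposition 10 verifies the assumption of Lemma 12 with $\beta=4C\sqrt T$. Let $\pi_T=\pi_\nu$ for the resulting $\nu$.

For any $p$, take $g\in\Theta$ as in (9). Every history of fewer than $T$ rounds is at most twice as likely under $p$ as under $g$, and the gaps differ by at most $1/T$. Hence
$$\mathrm{Reg}_T(\pi_T,p)\le2\,\mathrm{Reg}_T(\pi_T,g)+1\le8C\sqrt T+1.$$

**Part (b).** Let $\Theta_1\subset\Theta_2\subset\cdots$ be finite sets with dense union in $\mathcal P_M$. Apply Lemma 12 on $\Theta_n$ to
$$U_\theta(\nu)=\max_{T\le n}\frac{\mathrm{Reg}_T(\pi_\nu,\theta)}{\sqrt{T\lambda_T}}.$$
By Proposition 10, we obtain a saturated prior $\pi^{(n)}$ with $\mathrm{Reg}_T(\pi^{(n)},\theta)\le4C\sqrt{T\lambda_T}$ for all $T\le n$ and $\theta\in\Theta_n$.

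The joint laws $\bar\pi^{(n)}$ are supported on the compact set $\{(p,k):p\in\mathcal C_k\}$, so a subsequence converges weakly. Disintegrating the limit gives a prior $\pi$ and a tie-breaking rule. By (10) and (14), the action probabilities converge along the subsequence at every feasible history. Therefore $\mathrm{Reg}_T(\pi^{(n)},p)\to\mathrm{Reg}_T(\pi,p)$ for all $T$ and $p$.

The worst-case bound thus holds on a dense set, and it extends to all $p$ by continuity. The bound of Proposition 11 is uniform in $n$, so it also passes to the limit. ∎

## D Regret Analysis for the Tie-Seeking Prior

We prove Theorem 4.

**Step 1: The sample has many ties.** For $J\in\mathcal J$, we have $J(x)=J$ for $\pi_J$-almost every $x$. Indeed, the gap of an action outside $J$ is affine on $F_J$ and not identically zero.

Fix $t\le T$, and let $\Sigma=\sum_Jb^{|J|}\int e^{-D_t}\,\mathrm d\pi_J$. For any $z\in\mathcal P_M$, the contracted set $(1-1/T)z+F_{J(z)}/T$ has $\pi_{J(z)}$-mass at least $T^{-M}$. On this set, $\ell_t\ge(1-1/T)^{T-1}\ell_t(z)\ge\ell_t(z)/3$. Hence
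$$\Sigma\ge\frac{b^{|J(z)|}e^{-D_t(z)}}{3T^M}.$$

The prior has at most $2^N$ components. So, with conditional probability at least $1-1/T$, the sample $x=\tilde p_t$ satisfies $b^{|J(x)|}e^{-D_t(x)}\ge\Sigma/(2^NT)$. In that case, for all $z$,
$$(|J(z)|-|J(x)|)\log b\le D_t(z)-D_t(x)+\gamma,\qquad\gamma=\log(3\cdot2^NT^{M+1}).\tag{15}$$

Call round $t$ *good* if (15) and the event of Lemma 9(a) hold. The expected number of other rounds is at most $2$. In a good round, $D_t(p^*)+\gamma<\log b$ by the choice of $b$. This has two consequences.

1. By (15) and Lemma 9(b), every $z$ between $x$ and $p^*$ has $|J(z)|\le|J(x)|$.
2. Taking $z=p^*$ in (15) gives $D_t(x)\le N\log b$. By (6), $N_k(t)\|S_k(x-p^*)\|_\infty^2\le2N\log b$ for all $k$.

**Step 2: One of the tied actions is informative.** In a good round, decompose $p^*-x=\sum_h\alpha_hg_h$ by Lemma 8. Let $w$ be the sum of those terms for which $S_kg_h=0$ for all $k\in J(x)$. Every point of $[x,x+w]$ is between $x$ and $p^*$. By Lemma 7 with $\sigma=\{x\}$, the actions in $J(x)$ have equal losses along this segment.

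These actions are still optimal at $x+w$. Otherwise, at the last point $z$ of the segment where they are optimal, some further action would also be optimal. Then $J(z)\supsetneq J(x)$, contradicting consequence 1.

By (5) with all $\beta_h=0$, each term omitted from $w$ has $\alpha_h\le\max_{k\in J(x)}\|S_k(p^*-x)\|_\infty$. Thus every $i\in J(x)$ satisfies
$$\Delta_i(p^*)\le\|p^*-x-w\|_1\le\kappa\max_{k\in J(x)}\|S_k(p^*-x)\|_\infty.$$

**Step 3: Counting.** Fix a suboptimal action $i$, and let $n_i=2N\kappa^2\log b/\Delta_i(p^*)^2$. If $i\in J(\tilde p_t)$ in a good round, Step 2 and consequence 2 give an action $k\in J(\tilde p_t)$ with $N_k(t)\le n_i$. Given the history and the sample, $i$ and $k$ are equally likely to be played. Hence
$$\mathbb EN_i(T+1)\le2+\sum_k\sum_{t\le T}\mathbb P\big(i(t)=k,\ N_k(t)\le n_i\big)\le2+N(n_i+1).$$
Multiplying by the gaps and summing proves the first bound. For the second, use this estimate only for gaps above $\Delta_0=\kappa\sqrt{2N^3\log b/T}$, and bound the contribution of the other actions by $T\Delta_0$. ∎

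## E Proofs of the Lower Bounds

### E.1 Proof of Theorem 5

We use the degenerate spam game of Lattimore and Szepesvári (2019). The losses are $L_1=(0,1)$, $L_2=(1,0)$ and $L_3=(\frac12,\frac12)$. Action 3 reveals the outcome, and the others reveal nothing. The cell $\mathcal C_3$ is the single point $p^0=(\frac12,\frac12)$. The game is locally observable because $3\in N^+_{1,2}$.

Let $\alpha=P_1(3)$. If $\alpha=0$, the posterior never changes, and the regret is at least $T/2$ at one vertex of the simplex. Suppose that $\alpha>0$. For the feedback sequence $y_1,y_2,\dots$ of action 3, define
$$X_n=\int\prod_{m\le n}(2p_{y_m})\,\pi(\mathrm dp),\qquad\tau=\inf\{n:X_n>2\}.$$
Then $P_t(3)=\alpha/X_{N_3(t)}$. Under the law $\mathbb P_0$ corresponding to $p^0$, the process $X_n$ is a nonnegative martingale with mean one. Hence $\mathbb P_0(\tau<\infty)\le1/2$.

We now follow the argument of Farrell (1964) for sequential tests. For $j\ge2$, let $\epsilon_j=2^{-j^2}$ and $T_j=\lfloor\log j/(20\epsilon_j^2)\rfloor$. Let $\mathbb P_j$ correspond to $p^*=(\frac12+\epsilon_j,\frac12-\epsilon_j)$. The divergence of $\mathbb P_j$ from $\mathbb P_0$ is at most $4\epsilon_j^2$ per observation. Since $T_{j-1}\epsilon_j^2\to0$, Pinsker's inequality gives $\mathbb P_j(\tau\le T_{j-1})\le1/2+o(1)$.

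Suppose that $\mathbb P_j(\tau\le T_j)\ge3/4$ for all large $j$. The disjoint events $E_j=\{T_{j-1}<\tau\le T_j\}$ then have $\mathbb P_j(E_j)\ge1/5$ for large $j$. By data processing,
$$\tfrac15\log\frac1{\mathbb P_0(E_j)}-\log2\le4T_j\epsilon_j^2\le\tfrac15\log j.$$
Thus $\mathbb P_0(E_j)\ge1/(32j)$, which contradicts $\sum_j\mathbb P_0(E_j)\le1$.

Hence $\mathbb P_j(\tau>T_j)\ge1/4$ for infinitely many $j$. On this event, $P_t(3)\ge\alpha/2$ for all $t\le T_j$. Action 3 has gap $\epsilon_j$, so the regret at time $T_j$ is at least $\alpha\epsilon_jT_j/8$. Finally, $\lambda_{T_j}\sim2\log j$, so $\epsilon_jT_j\sim\sqrt{T_j\lambda_{T_j}/40}$. ∎

### E.2 Proof of Theorem 6

Posterior probabilities under a regular prior are within a constant factor of those under the uniform prior, so we compute the latter. Constants may depend on the prior and on $n_0$.

**Part (a).** Let $L_1=(0,1,1)$, $L_2=(1,0,1)$ and $L_3=(\frac12,\frac12,\frac12)$. Action 3 reveals the outcome, while actions 1 and 2 reveal only whether the outcome is 3. The cells are
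$$\mathcal C_1=\{p_1\ge\tfrac12\},\qquad\mathcal C_2=\{p_2\ge\tfrac12\},\qquad\mathcal C_3=\{p_1\le\tfrac12,\ p_2\le\tfrac12\}.$$
Every pair of neighbors contains action 3, so the game is locally observable.

Let $p^*=(1,0,0)$, and write $p=((1-y)\theta,(1-y)(1-\theta),y)$. After $t$ rounds, of which $n$ used action 3, the posterior density of $(\theta,y)\in[0,1]^2$ is
$$(n+1)\theta^n\,(t+2)(1-y)^{t+1}.$$
Given $y$, the cell $\mathcal C_3$ confines $\theta$ to an interval of length $y/(1-y)$ with right endpoint $1/(2(1-y))$. With $m=t-n$, its posterior mass is therefore at most
$$(n+1)2^{-n}(t+2)\int_0^1y(1-y)^m\,\mathrm dy\le\frac{(n+1)^22^{-n}}{m+1}.$$

Let $n^*=\lceil2\log_2\log T\rceil$. Summing over $m$ shows that action 3 is played an $(n^*+1)$-th time by round $T$ with probability at most $C(n^*+1)^22^{-n^*}\log T=o(1)$.

The cell $\mathcal C_2$ contains $\{\theta\le(1-2y)/2\}$. The posterior mean of $y$ is $1/(t+3)$, so Bernoulli's inequality bounds the mass of $\mathcal C_2$ from below by
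$$2^{-n-1}\Big(1-\frac{2(n+1)}{t+3}\Big).$$
For large $T$, this is at least $c/\log^2T$ whenever $n\le n^*$ and $t\ge T/2$. Action 2 has gap one, which proves (a).

**Part (b).** Let $m=M-2$. Action 1 has loss one on outcomes $1,\dots,m$ and reveals the outcome. Action 2 has loss one on outcome $m+1$ and reveals its own loss. All other losses are zero. The game is strongly locally observable because action 1 reveals the outcome. Let $p^*$ give mass $\epsilon=c_0T^{-1/m}$ to outcome $m+1$ and the rest to outcome $m+2$, where $c_0\le1/2$. Action 2 then has gap $\epsilon$.

Put $x=p_{m+1}$ and $y=(p_1+\dots+p_m)/(1-x)$. Suppose that action 1 has been played only in its $n_0$ forced rounds, always with outcome $m+2$. Suppose also that action 2 has been played $t\ge1$ times with total loss $z$. Under the posterior, $x$ and $y$ are independent, with
$$x\sim\mathrm{Beta}(z+1,\ t-z+m+n_0+1),\qquad y\sim\mathrm{Beta}(m,\ n_0+1).$$
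Since $\mathcal C_1\subseteq\{y\le2x\}$, its posterior mass is at most $C\,\mathbb Ex^m\le C((z+m)/t)^m$.

Fix an integer $t_0\ge1$. Let $E$ be the event that the first $2n_0+t_0$ outcomes all equal $m+2$ and that action 2 is played in the $t_0$ unforced rounds among them. The probability of $E$ is bounded below independently of $T$.

Given $E$, the total loss in the first $t$ entries of the feedback sequence of action 2 is stochastically dominated by $\mathrm{Bin}(t,\epsilon)$. Hence $\mathbb E[(z+m)^m\mid E]\le C(1+t\epsilon)^m$. The conditional probability of any unforced play of action 1 by round $T$ is thus at most
$$C\sum_{t=t_0}^T(t^{-m}+\epsilon^m)\le C(t_0^{1-m}+c_0^m).$$
This is below $1/2$ for large $t_0$ and small $c_0$. The regret is therefore $\Omega(\epsilon T)=\Omega(T^{1-1/m})$. ∎
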